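# Mini-Batching against an Adaptive Adversary: from Regret to Policy Regret by Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm with sublinear regret can be given sublinear policy regret against memory-bounded adversaries by making it repeat each of its actions. This is the main theorem of Arora, Dekel, and Tewari (2012). We prove it, with the same algorithm and constants, by summing a single inequality, which says that changing the actions in one mini-batch affects at most $m$ losses outside that mini-batch. The proof does not subdivide mini-batches or compare their length with the adversary's memory. The same inequality gives the switching and $\Phi$-regret versions of the theorem, and it holds for some adversaries against which the key estimate of the original proof fails.

## 1. Introduction

In an online bandit game, a randomized player picks actions $X_1,\ldots,X_T$ from a set $\mathcal X$, one per round. Before play begins, an *adaptive adversary* fixes loss functions $f_t:\mathcal X^t\to[0,1]$. On round $t$ the player pays $f_t(X_1,\ldots,X_t)$ and sees only that number. A randomized adversary is handled by conditioning on its random bits. The adversary is *$m$-memory-bounded* if each $f_t$ depends only on the actions of round $t$ and the $m$ rounds before it.

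There are two ways to compare the player with a sequence $\mathbf y=(y_1,\ldots,y_T)$. The standard *regret* against $\mathbf y$ replaces only the current action:

$$
\mathbb E\sum_{t=1}^T\Big(f_t(X_1,\ldots,X_t)-f_t(X_1,\ldots,X_{t-1},y_t)\Big). \tag{1}
$$

The *policy regret* against $\mathbf y$ replaces the whole sequence $\mathbf X=(X_1,\ldots,X_T)$. It equals $\mathbb E\,L(\mathbf X)-L(\mathbf y)$, where

$$
L(\mathbf x)=\sum_{t=1}^T f_t(x_1,\ldots,x_t).
$$

We write $y^T$ for the sequence that repeats the action $y$ on all $T$ rounds.

Arora et al. (2012, Theorem 2) showed that mini-batching turns a bound on the first quantity into a bound on the second. We prove their theorem by transforming the competitor's sequence into the player's, one mini-batch at a time. Each step costs one term of the underlying algorithm's regret, multiplied by the batch size, plus at most $m$.

### 1.1. Related Work

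Merhav et al. (2002) studied losses with memory under full information. The bandit reduction, and the observation that the underlying algorithm itself faces an adaptive adversary, are due to Arora et al. (2012). Dekel et al. (2014) showed that the resulting $T^{2/3}$ rate for finitely many arms is optimal up to logarithmic factors.

The simplest earlier proof known to us is the original one. In each mini-batch it tracks three sequences: the player's, the constant competitor's, and a splice of the two. It expands both sides of the regret bound into sums over rounds (their Eqs. 4 and 5). It then cuts every mini-batch after its $m$-th round, compares the splice with the constant sequence on each piece (their Eqs. 6 and 7), and reassembles the results. Feng & Loh (2018) quote the theorem as a lemma. Wan et al. (2022) extend it to delayed feedback and handle memory with the same cut.

The device used here is the hybrid argument, familiar from cryptography (Goldwasser & Micali, 1984). In reinforcement learning it underlies the performance difference lemma (Kakade & Langford, 2002), a version of which Even-Dar et al. (2009) use for online Markov decision processes. The closest instance is Theorem 2.2 of Ross et al. (2011), which follows Ross & Bagnell (2010). It telescopes over policies that run the learner for a while and then hand control to an expert. Our contribution is to apply this device to mini-batching, where we are not aware of an earlier use. The proof does not rely on any of these results.

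## 2. Policy Regret

Fix an algorithm $\mathcal A$ and an integer $\tau\ge1$, and let $J=\lfloor T/\tau\rfloor$. Divide the first $J\tau$ rounds into $J$ consecutive *batches* of length $\tau$. The mini-batched algorithm $\mathcal A_\tau$ asks $\mathcal A$ for an action $Z_j$, plays it throughout batch $j$, and reports the average loss of that batch to $\mathcal A$. Fewer than $\tau$ rounds are left over at the end, and the actions played on them will not matter.

**Theorem 1** (Arora et al., 2012). *Let $R$ be nondecreasing. Suppose that, for every $J$, the regret of $\mathcal A$ over $J$ rounds is at most $R(J)$ against every constant action and every adaptive adversary. Then, for every $m$-memory-bounded adversary and every $y\in\mathcal X$, the sequence $\mathbf X$ played by $\mathcal A_\tau$ satisfies*

$$
\mathbb E\,L(\mathbf X)-L(y^T)\;\le\;\tau R\Big(\frac T\tau\Big)+\frac{Tm}{\tau}+\tau. \tag{2}
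$$

*In particular, if $R(J)=CJ^q+o(J^q)$ with $C>0$ and $0<q<1$, and $\tau$ is $C^{-\frac1{2-q}}T^{\frac{1-q}{2-q}}$ rounded up, then the policy regret is at most*

$$
(m+1)(CT)^{\frac1{2-q}}+o\big(T^{\frac1{2-q}}\big).
$$

*Proof.* For $0\le j\le J$, let $H_j\in\mathcal X^T$ agree with $\mathbf X$ on the first $j$ batches and equal $y$ afterwards. Let $D_j$ be the loss of $H_j$ minus the loss of $H_{j-1}$, both counted on batch $j$ alone. These two sequences differ only in batch $j$, so outside that batch their losses can differ only on the next $m$ rounds. Hence

$$
L(H_j)-L(H_{j-1})\;\le\;D_j+m. \tag{3}
$$

The $j$-th value reported to $\mathcal A$ is a fixed $[0,1]$-valued function of $(Z_1,\ldots,Z_j)$, so $\mathcal A$ faces an adaptive adversary. On the first $j$ batches, $H_j$ plays $Z_1,\ldots,Z_j$ and $H_{j-1}$ plays $Z_1,\ldots,Z_{j-1},y$. Thus $D_j/\tau$ is exactly the $j$-th term of the regret (1) of $\mathcal A$ against $y$. Summing (3) gives

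$$
\mathbb E\,L(H_J)-L(H_0)\;\le\;\tau R(J)+Jm.
$$

This proves (2), since $H_0=y^T$, $J\le T/\tau$, and $H_J$ agrees with $\mathbf X$ except on fewer than $\tau$ final rounds.

For the last claim, put $N=(CT)^{1/(2-q)}$, so that $\tau=\lceil T/N\rceil$. As $T\to\infty$, both $N$ and $T/N$ tend to infinity, so $T/\tau\sim N$. Since $CT=N^{2-q}$, the three terms in (2) are $N+o(N)$, $mN+o(N)$, and $O(N^{1-q})$. $\square$

The original statement also assumes $\tau>m$, which its proof uses to cut the batches. The proof above has no need for this condition, although (2) is informative only when it holds.

## 3. Applying the Result

For $k\ge2$ arms, the EXP3 algorithm tuned for $J$ rounds has regret at most $\sqrt{7Jk\log k}$ against every constant action and every adaptive adversary (Auer et al., 2002, in the form used by Arora et al., 2012). Taking $C=\sqrt{7k\log k}$ and $q=1/2$ recovers the known bound.

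**Corollary 1** ($k$-armed bandit). *With $\tau=\lceil(7k\log k)^{-1/3}T^{1/3}\rceil$, mini-batched EXP3 has policy regret at most*

$$
(m+1)(7k\log k)^{1/3}T^{2/3}+o(T^{2/3})
$$

*against every constant action and every $m$-memory-bounded adversary.*

Some algorithms have a regret guarantee only for a restricted class of losses, such as convex ones. The batch averages must then belong to that class, as functions of $Z_j$. The original proof has the same requirement, because both proofs invoke the guarantee on the same loss sequence.

## 4. Extensions

Each result below changes one ingredient of the proof of Theorem 1. The function $R$ is nondecreasing throughout.

### 4.1. Relaxing the Memory Assumption

Inequality (3) involves only the net effect of a batch on later losses. We can assume a bound on this effect directly, in the spirit of the cost-to-go condition of Ross et al. (2011).

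**Theorem 2.** *Fix $y$ and $\tau$, and replace the memory assumption of Theorem 1 with the following one. Whenever two sequences differ only in one batch and equal $y$ after it, their total losses after that batch differ by at most $m$. Then (2) holds.*

*Proof.* The rounds before batch $j$ contribute nothing to $L(H_j)-L(H_{j-1})$, batch $j$ contributes $D_j$, and the later rounds contribute at most $m$. This gives (3), the only step that used bounded memory. $\square$

This assumption separates the two proofs. Let $\mathcal X=\{0,1\}$ and $T=4d$, where $\tau$ divides $d$. Put $a_s=x_s$ for $1\le s\le2d$, and $a_s=0$ for all other integers $s$. Given any functions $\ell_t:\mathcal X\to[0,1]$, define

$$
f_t(x_1,\ldots,x_t)=\tfrac13\big(\ell_t(x_t)+1+a_{t-d}-a_{t-2d}\big).
$$

Playing $1$ in the first half of the game triggers a charge $d$ rounds later and an equal refund $2d$ rounds later. Both fall after the current batch and within the game, so Theorem 2 applies with $m=0$.

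The original proof needs a batch of $y$'s to cost at most $m$ more after the player's history than after the constant history. Take $y=0$ and a history that begins with $d$ ones. On every batch within rounds $d+1,\ldots,2d$, the excess is $\tau/3$. That estimate therefore fails for every $m<\tau/3$.

### 4.2. Switching Competitors

A *switch* of $\mathbf y$ is an index $t$ with $y_t\ne y_{t+1}$. The next result is Theorem 4 of Arora et al. (2012), where its proof is sketched.

**Theorem 3.** *Suppose that the regret bound $R(J)$ in Theorem 1 holds against all sequences with at most $s$ switches. Then, for every $m$-memory-bounded adversary and every $\mathbf y\in\mathcal X^T$ with at most $s$ switches,*

$$
\mathbb E\,L(\mathbf X)-L(\mathbf y)\le\tau R(T/\tau)+Tm/\tau+(s+1)\tau.
$$

*Proof.* Let $H_j$ follow $\mathbf X$ for $j$ batches and $\mathbf y$ afterwards. Inequality (3) is unchanged. Let $r_j$ be the $j$-th term of the regret of $\mathcal A$ against $(y_\tau,y_{2\tau},\ldots,y_{J\tau})$, a sequence with at most $s$ switches.

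If $\mathbf y$ is constant on batch $j$, then $D_j=\tau r_j$. There are at most $s$ other batches. On each of them, both $D_j$ and $\tau r_j$ equal the player's loss on the batch minus a number in $[0,\tau]$, so $D_j\le\tau r_j+\tau$. Thus $\mathbb E\sum_jD_j\le\tau R(J)+s\tau$. Sum (3) and add $\tau$ for the leftover rounds. $\square$

### 4.3. Internal Regret, Swap Regret, $\Phi$-Regret

Let $\Phi$ be a set of maps from $\mathcal X$ to itself. The regret against $\phi\in\Phi$ is (1) with $\phi(X_t)$ in place of $y_t$. Internal and swap regret correspond to particular choices of $\Phi$. The next result is Theorem 6 of Arora et al. (2012), where it is stated without proof.

**Theorem 4.** *Suppose that the regret bound $R(J)$ in Theorem 1 holds against every $\phi\in\Phi$, in place of every constant action. Then, for every $m$-memory-bounded adversary and every $\phi\in\Phi$,*

$$
\mathbb E\big[L(\mathbf X)-L(\phi(X_1),\ldots,\phi(X_T))\big]\le\tau R(T/\tau)+Tm/\tau+\tau.
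$$

*Proof.* Let $H_j$ follow $\mathbf X$ for $j$ batches and equal $\phi(X_t)$ on each later round $t$. Inequality (3) holds for every realization of $\mathbf X$. On the first $j$ batches, $H_{j-1}$ plays $Z_1,\ldots,Z_{j-1},\phi(Z_j)$, so $D_j/\tau$ is the $j$-th term of the regret of $\mathcal A$ against $\phi$. Sum (3), take expectations, and add $\tau$ for the leftover rounds. $\square$

## 5. Discussion

The original proof was already short and elementary, so the saving is modest in absolute terms. The two expansions into sums over rounds, the cut inside each batch, and the separate estimates on its two pieces are replaced by inequality (3) and a telescoping sum. The appeal to the regret bound of $\mathcal A$, the allowance for leftover rounds, and the choice of $\tau$ are common to both proofs.

The saving comes from charging the effect of memory to the batch that causes it, whereas the original proof charges the batch that suffers it. The spliced sequences in the definition of standard regret then form a path from the competitor's sequence to the player's, and only neighbors on this path need to be compared.
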